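# A Direct Convergence Proof for Projective Hedging on Compact Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Eckstein, Watson, and Woodruff for asynchronous projective hedging. The setting is theirs: a solvable convex problem on a finite scenario tree, with compact scenario domains and a polyhedral or Slater regularity condition. The algorithm parameters stay in fixed admissible ranges, and both the delays and the gaps between visits to a scenario are bounded. Earlier analyses estimate the errors caused by outdated information and then take limits. We take limits first, whereupon the delays disappear and optimality follows from the vanishing of a sum of squares. The argument needs no operator splitting theorem, maximal monotonicity, or reformulation of the problem, and it quotes only two textbook facts of convex analysis. A separate example shows that the Slater point must be nonanticipative, as the original proof implicitly assumes.

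## 1 Introduction

Scenario decomposition methods give each scenario of a stochastic program its own copy of the decisions, and then use prices to bring the copies into agreement. The prototype is progressive hedging (PH), due to Rockafellar and Wets [12]. Eckstein, Watson, and Woodruff [7] proposed a relative of PH called asynchronous projective hedging (APH). It maintains a nonanticipative plan $z$ and a price system $w$ by repeating three steps:

1. Reoptimize some of the scenarios against possibly outdated values of $(z,w)$, obtaining decisions $x_i$ and revised prices $y_i$. Keep the previous answers for the others.
2. Use averages over the scenario tree to turn $(x,y)$ into a search direction.
3. Move $(z,w)$ in that direction, with a step proportional to the positive part of $\langle x-z,y-w\rangle$.

The main theorem of [7], its Proposition 10, concerns solvable convex problems with compact scenario domains that satisfy a constraint qualification. Given bounds on the parameters, the delays, and the time between visits to each scenario, it states that the decisions for all stages but the last converge and that the residuals tend to zero. Moreover, any choice of limit points of the last-stage decisions completes the limit to an optimal solution. The proof recasts the problem as a monotone inclusion and invokes the convergence theorem of [5].

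This paper proves the whole theorem directly, as Proposition 7 below. A standard projection inequality shows that the iterates are bounded and that their steps tend to zero. We then pass to a subsequence along which everything converges, *including the proximal parameters* $\rho_i>0$. Current and outdated iterates have the same limit, so steps 1 and 3 become, respectively,

$$y_i-w_i=\rho_i(x_i-z_i)\quad\text{for all } i,\qquad\qquad \langle x-z,y-w\rangle\le 0 .$$

Substituting the first relation into the second gives $x=z$ and $y=w$, which is the optimality condition. The projection inequality then extends convergence from the subsequence to the whole sequence.

## 2 Related Work

APH belongs to the projective splitting family of Eckstein and Svaiter [6], whose asynchronous form is due to Combettes and Eckstein [4]. Eckstein [5] gave the simplified version used in [7], and Johnstone and Eckstein [8] incorporated forward steps. Bùi [1] rederived the weak convergence theorem of [4] from the warped proximal theorem of Bùi and Combettes [3]. Most recently, Madariaga [10] analyzed a variant with summable errors. Closest to APH is Bùi's method for stochastic variational inequalities [2]. It does not require compactness, but it also regularizes the last stage, and its convergence is deduced from [4].

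The underlying analyses known to us share a plan. After obtaining a projection inequality and bounding the subproblem solutions, they bound the separating function below by squared residuals, less error terms due to delay. Examples are (10) in [1] and (3.22)–(3.23) in [10]. This estimate shows that the residuals vanish, after which maximal monotonicity identifies the limit points. Such arguments cover general operators on Hilbert spaces, which ours does not. To reach APH, however, they need a further layer, supplied in [7]: properties of partially minimized scenario costs, equivalence of two problem formulations, adjoint computations, an inductive subdifferential calculation, and recovery of the last-stage decisions.

Our proof dispenses with both the residual estimate and this further layer. The limit argument above replaces the estimate. The further layer is unnecessary because we keep each scenario's full decision vector and regard it as a best response to a price. One closedness property then handles every stage, including the last.

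The remaining ingredients are known. The separating function and projection inequality in Proposition 5 come from projective splitting [4, 5, 6], with an antecedent in Solodov and Svaiter [13]. Combining orthogonal primal and dual vectors into their sum is Spingarn's device [14], also used in [12]. That vanishing steps make bounded delays negligible is observed in [4]. Extracting convergent parameter subsequences is familiar in finite-dimensional optimization, and the passage from one limit point to full convergence is the classical Fejér argument. We prove each of these steps where it is used.

## 3 Notation and Problem Setup

Fix a finite scenario tree with $T$ stages and scenarios $i\in1..n$ of probabilities $\pi_i>0$. We write the decisions of scenario $i$ as $\xi_i=(x_i,x_{iT})\in\mathbb R^{m'}\times\mathbb R^{m_T}=\mathbb R^m$, where $x_{iT}$ is the last-stage part. Let $M_i\xi_i=x_i$ and $M\xi=(M_1\xi_1,\dots,M_n\xi_n)$. Both $\mathcal X=(\mathbb R^m)^n$ and $\mathcal Z=(\mathbb R^{m'})^n$ carry the inner product $\langle a,b\rangle=\sum_i\pi_i a_i^\top b_i$ and its norm $\|\cdot\|$, while $\|\cdot\|_2$ is the unweighted Euclidean norm.

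The nonanticipativity subspace $\mathcal N\subseteq\mathcal Z$ consists of the vectors whose stage-$t$ components agree across scenarios that are indistinguishable at stage $t$, for each $t<T$. We will use only that it is a linear subspace. The stochastic program is

$$\min_{\xi\in\mathcal X}\ F(\xi)=\sum_{i=1}^n\pi_ih_i(\xi_i)\qquad\text{subject to}\qquad M\xi\in\mathcal N. \tag{1}$$

The following two assumptions are in force through Section 6.

**Assumption 1** *Each $h_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex, with compact domain.*

**Assumption 2** *Problem (1) has an optimal solution of finite value, and either*

1. *every $h_i$ is polyhedral, or*
2. *some $\bar z\in\mathcal N$ satisfies $\bar z_i\in\operatorname{ri}M_i(\operatorname{dom}h_i)$ for all $i\in1..n$.*

The requirement $\bar z\in\mathcal N$ is not printed in Assumption 4(2) of the preprint [7], but Appendix A of that paper uses it. Without it, the condition would hold for every problem and the theorem would be false, as our Appendix A shows.

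We quote two facts about finite-dimensional Euclidean spaces.

**F1.** [11, Theorem 6.6] If $C$ is convex and $A$ is linear, then $\operatorname{ri}(AC)=A(\operatorname{ri}C)$.

**F2.** [11, Theorem 23.8] If $f_1,f_2$ are proper convex functions and $\operatorname{ri}\operatorname{dom}f_1$ meets $\operatorname{ri}\operatorname{dom}f_2$, then $\partial(f_1+f_2)=\partial f_1+\partial f_2$. The "ri" may be omitted for each function that is polyhedral.

Define the set of *best responses* of scenario $i$ to a price $y_i\in\mathbb R^{m'}$ by

$$X_i(y_i)=\operatorname*{Arg\,min}_{\xi_i\in\mathbb R^m}\big\{h_i(\xi_i)+y_i^\top M_i\xi_i\big\}.$$

**Proposition 3** *For each $i\in1..n$:*

1. *If $\xi_i\in X_i(y_i)$ and $\xi_i'\in X_i(y_i')$, then $(M_i\xi_i-M_i\xi_i')^\top(y_i-y_i')\le0$.*
2. *If $\xi_i^k\in X_i(y_i^k)$ and $(\xi_i^k,y_i^k)\to(\xi_i,y_i)$, then $\xi_i\in X_i(y_i)$.*

*Proof.* The relation $\xi_i\in X_i(y_i)$ means that

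$$h_i(\xi_i)\le h_i(\eta)+y_i^\top M_i(\eta-\xi_i)\qquad\text{for all }\eta\in\operatorname{dom}h_i .$$

For the first claim, take $\eta=\xi_i'$ and add the corresponding inequality with the two pairs exchanged. For the second, pass to the limit using lower semicontinuity of $h_i$. □

Call $(z,w)\in\mathcal N\times\mathcal N^\perp$ a *primal-dual solution* if there is a $\xi\in\mathcal X$ with

$$M\xi=z,\qquad \xi_i\in X_i(w_i)\quad\text{for all }i\in1..n. \tag{2}$$

**Proposition 4** *A primal-dual solution exists. If $(z,w)$ is any primal-dual solution, then every $\xi$ satisfying (2) is optimal for (1).*

*Proof.* Let $V=\{\xi\in\mathcal X\mid M\xi\in\mathcal N\}$. By separability, the inclusions in (2) say exactly that $\xi$ minimizes $F+\langle w,M\,\cdot\,\rangle$ over $\mathcal X$. For $w\in\mathcal N^\perp$, this function equals $F$ on $V$, which proves the second claim.

For the first, let $\xi^*$ solve (1). In case 1 of Assumption 2, $F$ is polyhedral and $\xi^*\in V\cap\operatorname{dom}F$. In case 2, F1 lifts each $\bar z_i$ to a point of $\operatorname{ri}\operatorname{dom}h_i$, so $V$ meets $\prod_i\operatorname{ri}\operatorname{dom}h_i=\operatorname{ri}\operatorname{dom}F$. Either way, F2 applies to $F$ and the indicator function of $V$, giving $0\in\partial F(\xi^*)+V^\perp$. A vector in $V^\perp$ has zero last-stage components, and its remaining part lies in $\mathcal N^\perp$. Hence $\xi^*$ minimizes $F+\langle w^*,M\,\cdot\,\rangle$ for some $w^*\in\mathcal N^\perp$, and $(M\xi^*,w^*)$ is a primal-dual solution. □

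## 4 The Algorithm and Its Projection Step

The following method is Algorithm 2 of [7].

**Algorithm 1 (APH).** Take any $z^0\in\mathcal N$, $w^0\in\mathcal N^\perp$, and $x^{-1},y^{-1}\in\mathcal Z$. For $k=0,1,\dots$:

1. Choose $I_k\subseteq1..n$. For each $i\in I_k$, choose $d(i,k)\in0..k$ and $\rho_{ik}>0$, and compute
$$\xi_i^k=(x_i^k,x_{iT}^k)\in\operatorname*{Arg\,min}_{(x_i,x_{iT})}\Big\{h_i(x_i,x_{iT})+\big(w_i^{d(i,k)}\big)^\top x_i+\frac{\rho_{ik}}2\big\|x_i-z_i^{d(i,k)}\big\|_2^2\Big\},$$
$$y_i^k=w_i^{d(i,k)}+\rho_{ik}\big(x_i^k-z_i^{d(i,k)}\big).$$
For $i\notin I_k$, set $(x_i^k,y_i^k)=(x_i^{k-1},y_i^{k-1})$.

2. Set $u^k=\operatorname{proj}_{\mathcal N^\perp}x^k$, $v^k=\operatorname{proj}_{\mathcal N}y^k$, and
$$\tau_k=\|u^k\|^2+\|v^k\|^2,\qquad\phi_k=\langle x^k-z^k,y^k-w^k\rangle .$$

3. Choose $\nu_k\in(0,2)$. Set $\theta_k=\nu_k\max\{0,\phi_k\}/\tau_k$ if $\tau_k>0$, and $\theta_k=0$ otherwise. Then set
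$$z^{k+1}=z^k+\theta_kv^k,\qquad w^{k+1}=w^k+\theta_ku^k.$$

The subproblems have solutions by Assumption 1, and $(z^k,w^k)\in\mathcal N\times\mathcal N^\perp$ for all $k$. As in [7], we impose the following conditions, with constants independent of $i$ and $k$:

**A1.** $0<\underline\nu\le\nu_k\le\bar\nu<2$.

**A2.** $0<\underline\rho\le\rho_{ik}\le\bar\rho<\infty$.

**A3.** For some integer $B\ge1$, we have $I_j\cup\dots\cup I_{j+B-1}=1..n$ for all $j>0$.

**A4.** For some integer $D\ge0$, we have $k-d(i,k)\le D$ whenever $i\in I_k$.

For $k\ge B$ and any $i$, let $\ell$ be the latest iteration, up to and including $k$, with $i\in I_\ell$. Put $\xi_i^k=\xi_i^\ell$, $\sigma_{ik}=\rho_{i\ell}$, and $j(i,k)=d(i,\ell)$. Then $x^k=M\xi^k$, and A3–A4 give

$$y_i^k=w_i^{j(i,k)}+\sigma_{ik}\big(x_i^k-z_i^{j(i,k)}\big),\qquad 0\le k-j(i,k)<B+D. \tag{3}$$

The smooth terms of the subproblem solved at iteration $\ell$ have gradient $(y_i^k,0)$ at its minimizer $\xi_i^k$. By F2, $-(y_i^k,0)\in\partial h_i(\xi_i^k)$, that is,

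$$\xi_i^k\in X_i(y_i^k). \tag{4}$$

Finally, put $p^k=z^k+w^k$ and $g^k=u^k+v^k$. The vectors $z^k$ and $w^k$ are the projections of $p^k$ onto $\mathcal N$ and $\mathcal N^\perp$, and

$$p^{k+1}=p^k+\theta_kg^k,\qquad\tau_k=\|g^k\|^2. \tag{5}$$

**Proposition 5** *Suppose A1–A4 hold. Let $(z^*,w^*)$ be a primal-dual solution and $p^*=z^*+w^*$. Then, for $k\ge B$,*

$$\underline\nu\,\phi_k\le\|g^k\|\,\|p^{k+1}-p^k\|, \tag{6}$$

$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-(2/\bar\nu-1)\,\|p^{k+1}-p^k\|^2. \tag{7}$$

*Proof.* For $(z,w)\in\mathcal N\times\mathcal N^\perp$, orthogonality gives

$$\langle x^k-z,y^k-w\rangle=\langle x^k,y^k\rangle-\langle g^k,z+w\rangle. \tag{8}$$

The left side equals $\phi_k$ at $(z^k,w^k)$. It is nonpositive at $(z^*,w^*)$, by (2), (4), and Proposition 3(1). Subtracting,

$$\phi_k\le\langle g^k,p^*-p^k\rangle. \tag{9}$$

In particular, $\phi_k\le0$ if $g^k=0$, so $\theta_k\|g^k\|^2=\nu_k\max\{0,\phi_k\}$ holds whether or not $\tau_k>0$. This identity gives (6). Multiplying it by $\theta_k$, which vanishes unless $\phi_k>0$, gives $\|p^{k+1}-p^k\|^2=\nu_k\theta_k\phi_k$. Hence, by (5) and (9),

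$$\|p^{k+1}-p^*\|^2-\|p^k-p^*\|^2\le\|p^{k+1}-p^k\|^2-2\theta_k\phi_k=(1-2/\nu_k)\,\|p^{k+1}-p^k\|^2,$$

and (7) follows from A1. □

## 5 Deriving Convergence from Limit Points

We now pass to the limit in (3) and (6) simultaneously.

**Proposition 6** *Under A1–A4, the sequence $\{(z^k,w^k,\xi^k,y^k)\}_{k\ge B}$ is bounded. At each of its limit points $(z,w,\xi,y)$, we have $M\xi=z$ and $y=w$, and $(z,w)$ is a primal-dual solution.*

*Proof.* By Proposition 4 and (7), $\{p^k\}$ is bounded and $p^{k+1}-p^k\to0$. Assumption 1 bounds $\{\xi^k\}$, and then (3) and A2 bound $\{y^k\}$. Thus $\{g^k\}$ is also bounded.

Take a subsequence converging to $(z,w,\xi,y)$, and write $x=M\xi$. Using A2, refine it so that $\sigma_{ik}\to\rho_i>0$ for every $i$. The difference $p^k-p^{j(i,k)}$ is a sum of fewer than $B+D$ steps immediately preceding iteration $k$, so it tends to zero. Therefore $(z^{j(i,k)},w^{j(i,k)})\to(z,w)$ along the subsequence. In the limit, (3) and (6) read

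$$y_i-w_i=\rho_i(x_i-z_i)\quad\text{for all }i\in1..n,\qquad\qquad\langle x-z,y-w\rangle\le0 .$$

Together they give $\sum_i\pi_i\rho_i\|x_i-z_i\|_2^2\le0$, so $x=z$ and $y=w$. By (4) and Proposition 3(2), $\xi_i\in X_i(w_i)$ for every $i$, so (2) holds. □

The next result contains all of [7, Proposition 10]. It also gives dual optimality of the limiting prices, which [7] mentions without proof.

**Proposition 7 (Main theorem)** *Suppose that Assumptions 1 and 2 hold and that Algorithm 1 is run subject to A1–A4. Then there is a primal-dual solution $(z^\infty,w^\infty)$ such that*

$$z^k\to z^\infty,\quad x^k\to z^\infty,\quad w^k\to w^\infty,\quad y^k\to w^\infty,\quad u^k\to0,\quad v^k\to0,$$

*and $z^\infty=M\xi^*$ for some optimal solution $\xi^*$ of (1).*

*Moreover, for each $i\in1..n$, let $x_{iT}^\infty$ be any limit point of $x_{iT}^k$ over the iterations $k$ with $i\in I_k$. These limit points exist, and different scenarios may use different subsequences. Then $\big((z_i^\infty,x_{iT}^\infty)\big)_{i=1}^n$ is optimal for (1).*

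*Proof.* By Proposition 6, a subsequence of $\{(z^k,w^k)\}$ converges to a primal-dual solution $(z^\infty,w^\infty)$. Apply (7) with $p^*=z^\infty+w^\infty$. The distances $\|p^k-p^*\|$ are nonincreasing for $k\ge B$ and tend to zero along a subsequence, so $(z^k,w^k)\to(z^\infty,w^\infty)$.

By Proposition 6 again, the bounded sequence $\{(x^k,y^k)\}$ can have no limit point other than $(z^\infty,w^\infty)$, so it converges to that pair. Consequently $u^k\to\operatorname{proj}_{\mathcal N^\perp}z^\infty=0$ and $v^k\to\operatorname{proj}_{\mathcal N}w^\infty=0$.

The last-stage limit points exist by A3 and Assumption 1. For each $i$ separately, apply Proposition 3(2) to (4) along the subsequence defining $x_{iT}^\infty$. This gives $(z_i^\infty,x_{iT}^\infty)\in X_i(w_i^\infty)$. Thus $\xi^*=\big((z_i^\infty,x_{iT}^\infty)\big)_{i=1}^n$ satisfies (2) for the pair $(z^\infty,w^\infty)$, and it is optimal by Proposition 4. □

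## 6 Allowing for a Scaling Parameter

Section 6 of [7] describes a variant with a fixed parameter $\gamma>0$, in which $\tau_k=\|u^k\|^2+\gamma^{-1}\|v^k\|^2$ and $z^{k+1}=z^k+\gamma^{-1}\theta_kv^k$. Proposition 7 holds for this variant under the same hypotheses. Indeed, redefine $g^k=u^k+\gamma^{-1/2}v^k$, and replace each sum $z+w$ by $\gamma^{1/2}z+w$, including those defining $p^k$ and $p^*$. Relations (5) and (8) remain true, and the proofs are otherwise unchanged.

## 7 Possible Further Work

Taking limits first relies on compactness, so the argument gives no convergence rate and does not apply directly in infinite dimension. On the other hand, once every scenario has been visited, it uses A3 and A4 only to obtain $p^k-p^{j(i,k)}\to0$. It may therefore help in studying dispatch rules that measure the age of a subproblem solution by the distance the iterates have since traveled.

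## A Why the Slater Point Must Be Nonanticipative

This appendix is not used in the convergence proof. It shows that $\{z^k\}$ need not converge if "$\bar z\in\mathcal N$" is weakened to "$\bar z\in\mathcal Z$" in Assumption 2. Related failures of Douglas-Rachford splitting on conic programs appear in [9]. The example here has compact domains.

**The problem.** For $|a|\le1$ and $\omega\ge0$, let $K(a,\omega)=-e^{-\omega}(3+a\cos\omega)$. This function is affine in $a$, and its derivatives in $\omega$ satisfy

$$K_\omega=e^{-\omega}(3+a\cos\omega+a\sin\omega)\in[e^{-\omega},5e^{-\omega}],\qquad K_{\omega\omega}=-e^{-\omega}(3+2a\sin\omega)<0. \tag{10}$$

Define $G(a,b)=\sup_{\omega\ge0}\{K(a,\omega)-\omega b\}$ on $Q=[-1,1]\times[0,5]$, and $G=+\infty$ elsewhere. On $Q$, it is a supremum of nonpositive affine functions, so $G$ is closed, proper, and convex with domain $Q$.

Take two stages and two equally likely scenarios, with first-stage decision $(a,b)$ and one last-stage variable constrained to equal zero. Let the scenario costs be $G(a,b)$ and $G(a,-b)$. Assumption 1 holds, and so does the weakened Slater condition, since every nonempty convex set has a relative interior point. The feasible first-stage decisions are $(a,0)$ with $|a|\le1$. All have cost zero and are optimal.

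**The iterates.** Starting from $a_0=\omega_0=0$, choose $(a_{k+1},\omega_{k+1})$ to satisfy

$$a_{k+1}=\operatorname{proj}_{[-1,1]}\big(a_k+e^{-\omega_{k+1}}\cos\omega_{k+1}\big),\qquad b_{k+1}:=\omega_{k+1}-\omega_k=K_\omega(a_{k+1},\omega_{k+1}). \tag{11}$$

Such a pair exists: substitute the first equation into the second, and apply the intermediate value theorem on $[\omega_k,\omega_k+5]$ using (10). By concavity, the supremum defining $G(a_{k+1},b_{k+1})$ is attained at $\omega_{k+1}$. Hence, for $(a,b)\in Q$,

$$\begin{aligned}G(a,b)-G(a_{k+1},b_{k+1})&\ge-e^{-\omega_{k+1}}(\cos\omega_{k+1})(a-a_{k+1})-\omega_{k+1}(b-b_{k+1})\\&\ge(a_k-a_{k+1})(a-a_{k+1})-(\omega_k+b_{k+1})(b-b_{k+1}),\end{aligned}$$

where the second inequality uses the projection in (11). It follows that $(a_{k+1},b_{k+1})$ is the unique minimizer of

$$G(a,b)+\omega_kb+\tfrac12(a-a_k)^2+\tfrac12b^2 .$$

Run Algorithm 1 from $z^0=w^0=0$ with $I_k=\{1,2\}$, $d(i,k)=k$, and $\rho_{ik}=\nu_k=1$. Then $y^k-w^k=x^k-z^k$, so $g^k=x^k-z^k$ and $\phi_k=\tau_k$. The updates reduce to those of PH, namely $z^{k+1}=\operatorname{proj}_{\mathcal N}x^k$ and $w^{k+1}=w^k+u^k$. By induction and symmetry,

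$$z_i^k=(a_k,0),\qquad w_i^k=(0,\pm\omega_k),\qquad x_i^k=(a_{k+1},\pm b_{k+1}),$$

with the upper signs for $i=1$ and the lower signs for $i=2$.

**Nonconvergence.** By (10) and (11), $e^{-\omega_{k+1}}\le\omega_{k+1}-\omega_k\le5e^{-\omega_{k+1}}$. Thus $\omega_k$ increases to infinity by increments tending to zero.

Suppose that $a_k\to a_\infty<1$. For all large $k$ with $\cos\omega_{k+1}\ge\frac12$, the projection in (11) is inactive, so

$$a_{k+1}-a_k\ge\tfrac1{10}(\omega_{k+1}-\omega_k).$$

The maximal intervals on which $\cos\omega\ge\frac12$ have a common length greater than $2$. Hence $a_k$ rises by at least $\frac15$ during every sufficiently late passage of $\omega_k$ through such an interval, contradicting convergence. If instead $a_k\to1$, the intervals on which $\cos\omega\le-\frac12$ force decreases of at least $\frac15$ in the same way. Therefore $\{z^k\}$ does not converge. □
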